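\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\GG}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\sT}{\mathsf T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sO}{\mathsf O}
\newcommand{\bk}{\mathbf k}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{Dynamical Mean Field Theory and Its $1/d$ Expansion\\ for the Edwards--Anderson Spin Glass\\ at Positive Temperature and Finite Times}
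\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical Mean Field Theory (DMFT) describes fully connected spin glasses, and is expected to be the leading term of an expansion in $1/d$ for short-range spin glasses in dimension $d$. We prove this for the Glauber dynamics of the Edwards--Anderson model on the infinite lattice $\Z^d$, at any positive temperature, on any fixed time interval, starting from i.i.d.\ spins. Convergence to DMFT holds uniformly over all regular graphs of large degree, and requires only that the i.i.d.\ couplings be centered with finite variance. For symmetric couplings with all moments finite, such as Gaussian or $\pm1$ couplings, the law of finitely many spin trajectories on $\Z^d$ has an asymptotic expansion to all orders in $1/d$, in total variation. The coefficients are convergent sums over diagrams evaluated in the effective single-spin process. The proof is a dynamical cavity method that differentiates the likelihood of a trajectory.
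\end{abstract}

\noindent\textbf{Keywords:} Dynamical Mean Field Theory, Edwards--Anderson Model, Glauber Dynamics, $1/d$ Expansion.

\section{Introduction}

Dynamical Mean Field Theory (DMFT) replaces the dynamics of a spin glass by that of one spin, driven by a colored Gaussian field and by a delayed reaction to its own past. Sompolinsky and Zippelius \cite{SZ82} developed it as a mean field theory for the Edwards--Anderson (EA) model \cite{EA75}, and it underlies the mean field picture of aging \cite{CK94}. Physics derivations for Ising spins with Glauber-type updates are given in \cite{Som87,Sza26,Kab26}. These derivations concern fully connected models, whereas the EA model has nearest-neighbor interactions on $\Z^d$. The expected link is that mean field theory becomes exact as $d\to\infty$, with corrections in powers of $1/d$. In equilibrium, such corrections were computed non-rigorously in \cite{GMY90}, and the limit $d\to\infty$ has recently been established for the free energy and for local overlaps (see \cite{EAL26,ALMP27} and the references there).

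Rigorous work on DMFT has concentrated on systems whose connectivity grows with their volume. Langevin dynamics and related flows have been treated by large deviations \cite{BG97,Gui97} and by reduction to Approximate Message Passing \cite{CCM21,FMWW26}. Universality and rates for asymmetric couplings appear in \cite{DLZ21,AH26}. For parallel iterations, variance profiles are allowed in \cite{Han25}, and degrees as small as the logarithm of the volume in \cite{Hac24}. For Ising spins on the complete graph, \cite{Gru96} proves large deviation bounds and \cite{DGPZ25} derives the limit of a block approximation to sequential dynamics. Our starting point is the work of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26}, who made the dynamical cavity method rigorous for finitely many parallel Lipschitz updates with a dense matrix. We know of no earlier proof of the DMFT limit for the continuous-time EA model on $\Z^d$, or of any correction to it.

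This paper proves the limit and the full expansion, at positive temperature and on bounded time intervals. Two features of \cite{DGPZ26} suggest that the cavity method should reach lattices: it perturbs one coupling at a time, and it reads the size of a perturbation from the graph formed by the couplings involved. We keep both. The pathwise derivative bounds of \cite{DGPZ26} are unavailable for Ising spins, and we replace them by a decoupling estimate that holds on every graph.

\subsection{Edwards--Anderson Example}

\paragraph{Setup.} Place i.i.d.\ couplings $J_{ij}$ on the edges of $\Z^d$ and let $D=2d$. Each site carries a spin $\sigma_i\in\{\pm1\}$ and feels the field
\begin{equation}\label{eq:field}
h_i(t)=\frac1{\sqrt D}\sum_{j\sim i}J_{ij}\sigma_j(t).
\end{equation}
The spins start independent and uniform. Each has a Poisson clock of rate one. When the clock of $i$ rings, $\sigma_i$ takes the value $\sigma'$ with the heat-bath probability
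\begin{equation}\label{eq:heatbath}
\frac{e^{\beta\sigma'h_i(t)}}{2\cosh\beta h_i(t)}.
\end{equation}
This is a quench from infinite temperature to inverse temperature $\beta$, in infinite volume.

\paragraph{Quantities of Interest.} We want the joint law of finitely many trajectories, averaged over all randomness. This law also describes a single sample. Indeed, the trajectories are a translation-equivariant function of i.i.d.\ variables, so spatial averages such as that of $\sigma_i(t)\sigma_i(s)$ converge almost surely to their expectations.

\paragraph{Why the Lattice is Different.} The coupling operator in \eqref{eq:field} has norm $\sqrt D$ for $\pm1$ couplings and is unbounded for Gaussian ones. The sites are not exchangeable, and the lattice has many short cycles. Moreover, changing one spin changes $D$ update probabilities by about $D^{-1/2}$ each, so the usual bound on the spread of disagreements grows like $e^{c\sqrt D\,t}$.

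\subsection{Single-Site Dynamics on Regular Graphs}

\begin{definition}\label{def:model}
Let $\GG$ be a simple $D$-regular graph, finite or countable. Take i.i.d.\ couplings $J_{ij}=J_{ji}$ on its edges, i.i.d.\ initial spins with a law $\pi$ on $\{\pm1\}$, and rate-one Poisson clocks at its vertices, all independent. Define $h_i$ by \eqref{eq:field}. When the clock of $i$ rings at time $t$, its spin $\sigma$ is replaced by $\sigma'$ with probability $P_t(\sigma'\mid\sigma,h_i(t))$, where $P$ is a given \emph{update rule}.
\end{definition}

Besides $\Z^d$, this covers regular trees, hypercubes, spread-out lattices in a fixed dimension, and the complete graph, which gives the Sherrington--Kirkpatrick model. We fix a time horizon $T<\infty$. For a finite vertex set $A$, we write $\sigma_A$ for the trajectories of its spins on $[0,T]$.

\subsection{DMFT Equations}\label{sec:dmft}

Let $C$ be a measurable positive semidefinite kernel on $[0,T]^2$ with $C(t,t)=1$. Let $R(t,s)$, $s<t$, be bounded and measurable, and put $(R\varphi)(t)=\int_0^tR(t,s)\varphi(s)\,ds$. The \emph{effective process} is sampled as follows. Draw $\sigma^0\sim\pi$ and Poisson ring times $t_1<\dots<t_n$. Draw a centered Gaussian vector $(Z(t_a))_{a\le n}$ with covariance $C(t_a,t_b)$. For $a=1,\dots,n$, set
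\begin{equation}\label{eq:effective}
h_a=Z(t_a)+(R\sigma)(t_a),\qquad \sigma^a\sim P_{t_a}(\,\cdot\mid\sigma^{a-1},h_a).
\end{equation}
Here $\sigma(\cdot)$ is the right-continuous path with successive values $\sigma^0,\dots,\sigma^n$. The \emph{score} of the $a$-th update is
\begin{equation}\label{eq:score}
\lambda_a=\partial_h\log P_{t_a}(\sigma^a\mid\sigma^{a-1},h_a).
\end{equation}
The DMFT equations ask that, for all $s,t$ and all bounded measurable $\varphi$,
\begin{equation}\label{eq:dmft}
C(t,s)=\E\,\sigma(t)\sigma(s),\qquad (R\varphi)(t)=\E\Big[\sigma(t)\sum_{t_a<t}\varphi(t_a)\lambda_a\Big].
\end{equation}
The second equation says that $R$ is the linear response of $\E\sigma(t)$ to an external field.

\subsection{Main Results}

We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The couplings satisfy $\E J=0$ and $\E J^2=1$.
\item The rule $P_t(\sigma'\mid\sigma,h)$ is positive, measurable in $t$ and smooth in $h$. For each $k\ge1$, $\partial_h^k\log P$ is bounded uniformly in $t\le T$, $\sigma$, $\sigma'$ and $h$.
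\item The law of $J$ is symmetric and has all moments finite.
\end{enumerate}
Assumption (A2) holds for \eqref{eq:heatbath} at every $\beta<\infty$. It also allows a bounded schedule $\beta(t)$ and a time-dependent external field. Put
\[
\eps_D=D^{-1/2}+\E\big[J^2\min(1,|J|/\sqrt D)\big].
\]
Under (A1) we have $\eps_D\to0$, and $\eps_D\lesssim D^{-1/2}$ if $\E|J|^3<\infty$. Below, the norm of a signed measure is its total variation, and implicit constants depend on neither $D$ nor $\GG$.

\begin{theorem}[DMFT limit]\label{thm:limit}
Assume (A1) and (A2). Equations \eqref{eq:dmft} have a unique solution, with $R(t,\cdot)$ defined up to null sets. Let $\mu$ be the law of the corresponding effective trajectory. For every $D$-regular graph, every finite vertex set $A$, every vertex $i$ and every $t\le T$,
\[
\norm{\Law(\sigma_A)-\mu^{\otimes A}}\lesssim\eps_D,\qquad
\Big|\tfrac12\E\,\sigma_i(t)h_i(t)-\int_0^tR(t,s)C(t,s)\,ds\Big|\lesssim\eps_D .
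\]
\end{theorem}

The second estimate gives the energy per site, which is $-\frac12\E\sigma_ih_i$. The corrections to DMFT are indexed by subgraphs.

\begin{definition}\label{def:diagram}
A \emph{diagram} with root set $A$ is a finite set $G$ of edges, each of whose connected components contains a vertex of $A$. Its vertex set $V(G)$ consists of $A$ and the endpoints of these edges. Its \emph{excess} is $x(G)=|G|-|V(G)\setminus A|\ge0$. A \emph{leaf} is a vertex of degree one outside $A$, and $\ell(G)$ is the number of leaves.
\end{definition}

\begin{theorem}[Expansion on any regular graph]\label{thm:diagrams}
Assume (A1)--(A3). For each diagram $G$ and integer $j\ge0$ there is a signed measure $w_j(G)$, given by \eqref{eq:weights} below, which depends on $G$ only through its isomorphism type with labelled roots and does not depend on $D$. It vanishes for $j<\ell(G)$. For every $p\ge0$, every $D$-regular graph $\GG$ and every finite $A$,
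\begin{equation}\label{eq:expansion}
\Big\lVert\Law(\sigma_A)-\sum_{G\subset\GG}\ \sum_{0\le j\le p-x(G)}D^{-|G|-j}\,w_j(G)\Big\rVert\lesssim D^{-p-1}.
\end{equation}
The sum converges absolutely, and the terms with $x(G)+j=k$ have total norm $\lesssim D^{-k}$. In particular,
\begin{equation}\label{eq:rate}
\norm{\Law(\sigma_A)-\mu^{\otimes A}}\lesssim 1/D.
\end{equation}
\end{theorem}

\begin{theorem}[The $1/d$ expansion]\label{thm:lattice}
Assume (A1)--(A3). Let $\GG=\Z^d$, and fix a finite set $A\subset\Z^{d_0}\subset\Z^d$.
\begin{enumerate}
\item There are finite signed measures $\mu_1,\mu_2,\dots$, independent of $d$, such that for every $p\ge0$,
\[
\Big\lVert\Law(\sigma_A)-\mu^{\otimes A}-\sum_{k=1}^p\frac{\mu_k}{d^k}\Big\rVert\lesssim d^{-p-1}.
\]
\item The laws of one spin trajectory on $\Z^d$ and on the $2d$-regular tree differ by $O(d^{-2})$.
\item For the rule \eqref{eq:heatbath} with any $\beta>0$, any $T>0$, and $A$ a pair of neighbors, $\mu_1\ne0$. Thus the order in \eqref{eq:rate} cannot be improved.
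\end{enumerate}
\end{theorem}

\begin{remark}
There is no high-temperature or short-time condition. However, the constants depend on $T$ and on the bounds in (A2), so the results do not cover zero temperature, or $t\to\infty$ at fixed $d$. The series in $1/d$ is asymptotic, and we do not claim that it converges.
\end{remark}

\subsection{Notation}

The letter $c$ and the symbol $\lesssim$ denote constants that may depend on $T$, $P$, $\pi$, the law of $J$, $|A|$, and fixed parameters such as $p$ and $d_0$. We write $\norm X_p=(\E|X|^p)^{1/p}$ and $L=\sup|\partial_h\log P|$. For a smooth function $W$ of $N$ real variables, set
\[
[W]_c=(1+N)^c\max_{|\gamma|\le c}\sup|\partial^\gamma W|.
\]
For functions of disjoint sets of variables, $[WW']_c\le[W]_c[W']_c$.

\section{Proof Approach: A Cavity Method for Likelihoods}

An Ising trajectory is a discontinuous function of the couplings, but its probability is smooth in them. We therefore perturb likelihoods. This section sets up the perturbation and states the key estimate. The proofs are completed in Appendix~\ref{app:proofs}.

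Several ingredients have precedents. Bounding fluctuations in terms of themselves by a cavity interpolation is Talagrand's method for equilibrium at high temperature \cite{Tal11}. Exchanging one coupling at a time is Lindeberg's method, which \cite{DLZ21} combines with likelihood ratios. Prescribing the trajectory of a spin is standard in the dynamical cavity method on trees \cite{NB09}. Our diagrams are related to the dynamical Plefka expansion \cite{Bir99} and to loop series \cite{CC06}.

\subsection{Baths and Pinned Spins}\label{sec:systems}

From now on $(C,R)$ is the solution of \eqref{eq:dmft}, constructed in Section~\ref{app:dmft}. It satisfies $|R|\le L$. Fix a horizon $t\le T$. A \emph{history} is a tuple $\omega=(t_1<\dots<t_n;\sigma^0,\dots,\sigma^n)$ of ring times in $[0,t]$ and spin values. Let $\nu$ be the measure on histories given by the Poisson law for the times, $\pi$ for $\sigma^0$, and counting measure for $\sigma^1,\dots,\sigma^n$. For $h\in\R^n$, put
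\[
\psi(\omega,h)=\prod_{a=1}^nP_{t_a}(\sigma^a\mid\sigma^{a-1},h_a).
\]
By (A2), each derivative of $\psi$ of a given order is bounded uniformly in $\omega$. Also $\partial_a\psi=\lambda_a\psi$, and $\partial_a\partial_b\psi=\lambda_a\lambda_b\psi$ for $a\ne b$.

\begin{definition}\label{def:system}
A \emph{system} is a finite simple graph with degrees at most $D$, each of whose vertices is \emph{free} or \emph{pinned} and has a \emph{bath weight} $b_i\ge0$. The fields are
\[
h_i(s)=\frac1{\sqrt D}\sum_{j\sim i}J_{ij}\sigma_j(s)+\sqrt{b_i}\,Z_i(s)+b_i\,(R\sigma_i)(s),
\]
where the $Z_i$ are independent copies of $Z$. A free vertex has $b_i=1-\deg(i)/D$ and evolves as in Definition~\ref{def:model}. A pinned vertex has arbitrary $b_i$ and follows a prescribed history. We write $h_i\in\R^{n_i}$ for the values of the field at the $n_i$ ring times of $i$, and $\psi_i=\psi(\omega_i,h_i)$. A \emph{weight} is a smooth function of the fields of some of the pinned vertices.
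\end{definition}

An isolated free vertex follows the effective process. Multiplying the update probabilities in chronological order gives
\[
\E F=\int\E_{J,Z}\Big[F\prod_{i\text{ free}}\psi_i\Big]\prod_{i\text{ free}}\nu(d\omega_i).
\]
Hence, if $\E^{\omega_v}$ refers to the system in which the free vertex $v$ has been pinned to $\omega_v$,
\begin{equation}\label{eq:pin}
\E F=\int\E^{\omega_v}[F\psi_v]\,\nu(d\omega_v).
\end{equation}
We call an application of \eqref{eq:pin} \emph{pinning $v$}.

It suffices to prove our estimates for systems. Construct the dynamics on $\GG$ from the clocks and independent uniform variables. The expected number of chronological chains of $k$ rings at equal or adjacent vertices, ending at a given vertex, is at most $((D+1)T)^k/k!$. So $\sigma_A$ almost surely depends on a finite part of $\GG$. Regard the ball of radius $\rho$ around $A$ as a system with no pinned vertex, and couple it to $\GG$ through the same variables. At fixed $D$, the two versions of $\sigma_A$ agree with probability tending to one as $\rho\to\infty$.

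\subsection{Dynamical Cavity Derivation of the DMFT Equations}

To \emph{trade} an edge is to delete it and add $1/D$ to the bath weights of both endpoints. This turns a system into a system. Trading all edges at a free vertex turns that vertex into an independent copy of the effective process.

\paragraph{The Effect of One Trade.} Pin both ends of an edge $e=ij$. Then $J_e$ enters only $h_i$ and $h_j$, and these fields no longer drive any spin. The edge therefore acts as an operator on the weight. With $\xi=\big((\sigma_j(t_{i,a}))_a,(\sigma_i(t_{j,a}))_a\big)$, this operator is
\[
\sT_eW(h_i,h_j)=\E_J\,W\big((h_i,h_j)+J\xi/\sqrt D\big).
\]
Likewise, adding $b$ to the bath weight of $i$ acts by $\sB_i^bW=\E_ZW(h_i+\sqrt bZ+bR\sigma_i)$. This is a semigroup in $b$, with generator
\[
\cL_i=\frac12\sum_{a,a'}C(t_{i,a},t_{i,a'})\,\partial_{i,a}\partial_{i,a'}+\sum_a(R\sigma_i)(t_{i,a})\,\partial_{i,a}.
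\]
Define
\[
\sB_e=\sB_i^{1/D}\sB_j^{1/D},\qquad \Delta_e=\sT_e-\sB_e,\qquad Y_e=\xi\cdot\nabla,\qquad \cD_e=\tfrac12Y_e^2-\cL_i-\cL_j.
\]
Thus $\Delta_e$ is the difference between keeping and trading $e$.

All our operators have the form $W\mapsto\sum_{|\gamma|\le k}\int\partial^\gamma W(\cdot+z)\,m_\gamma(dz)$ for finite signed measures $m_\gamma$. We call $k$ the \emph{order} and $\sum_\gamma\norm{m_\gamma}$ the \emph{mass}. Such operators commute, and mass is submultiplicative. We write $\sO(\alpha)$ for an operator in $(h_i,h_j)$ of bounded order and of mass at most $c\alpha(1+n_i+n_j)^c$.

\begin{lemma}\label{lem:edge}
Under (A1), $\sT_e-I=\sO(1/D)$ and $\sB_e-I=\sO(1/D)$. Uniformly in $\theta\in[0,1]$,
\begin{equation}\label{eq:edge1}
\Delta_e=D^{-1}\cD_e\big(\theta\sT_e+(1-\theta)\sB_e\big)+\sO(\eps_D/D).
\end{equation}
On functions that do not depend on $h_j$, the number $n_j$ may be dropped from the mass bounds. If (A3) also holds, then for each $M\ge1$,
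\begin{equation}\label{eq:edge2}
\Delta_e=\sum_{k=1}^MD^{-k}\,\cD_e^{(k)}\sB_e+D^{-M-1}\sO(1).
\end{equation}
Here $\cD_e^{(k)}$ is the coefficient of $z^k$ in the formal series $\E[e^{\sqrt zJY_e}]\,e^{-z(\cL_i+\cL_j)}$. In particular $\cD^{(1)}_e=\cD_e$ and $\cD_e^{(2)}=\frac12\cD_e^2+\frac{\E J^4-3}{24}Y_e^4$.
\end{lemma}

\paragraph{Where the Equations Come From.} Sort the terms of $\cD_e$ by the latest ring that is differentiated. For $\nu$-almost all histories the ring times are distinct. Then $\cD_e$ is a sum of \emph{pieces}, one for each ring of $i$ or $j$. The piece of the ring $a$ of $i$, at time $s=t_{i,a}$, is
\begin{equation}\label{eq:piece}
\partial_{i,a}\Big[\sum_{b<a}\big(\sigma_j(s)\sigma_j(t_{i,b})-C(s,t_{i,b})\big)\partial_{i,b}
+\sigma_j(s)\sum_{t_{j,b}<s}\sigma_i(t_{j,b})\,\partial_{j,b}-(R\sigma_i)(s)\Big].
\end{equation}
The terms $\partial_{i,a}^2$ cancel because $\sigma_j^2=1=C(s,s)$. We say that this piece \emph{points to $i$} and has \emph{time} $s$.

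Applied to $\psi_j$, the piece \eqref{eq:piece} produces single-site observables of the forms
\[
\sigma(s)\sigma(s')-C(s,s'),\qquad \sigma(s)\sum_{t_a<s}\varphi(t_a)\lambda_a-(R\varphi)(s),
\]
with $s'\le s$ and $|\varphi|\le1$. Let $\cG_t$ be the set of these observables with $s\le t$. Applied to $\psi_i$, the sum of the pieces pointing to $i$ produces observables of the form
\[
\sum_a\lambda_a\Big(\kappa_a+\sum_{b<a}\kappa_{ab}\lambda_b\Big).
\]
Here $\kappa_a$ and $\kappa_{ab}$ are bounded by $2+LT$, and depend only on the ring times and on $\sigma^0,\dots,\sigma^{a-1}$. Let $\cM$ be the set of all such observables. We write $g(u)=g(\omega_u,h_u)$ for the value of an observable at a vertex $u$.

The members of $\cM$ are centered under the effective process, because each score has conditional mean zero. \emph{The DMFT equations \eqref{eq:dmft} say exactly that the members of $\cG_T$ are centered too.} In summary, for $e=vu$ and any $W$ that does not depend on $h_u$,
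\begin{equation}\label{eq:split}
\cD_e(W\psi_u)=\sum_\iota(\partial^{\gamma_\iota}W)\,g_\iota(u)\,\psi_u .
\end{equation}
The list $(\gamma_\iota,g_\iota)$ is determined by $\omega_v$ and has at most $c(1+n_v)^2$ entries. Each $\partial^{\gamma_\iota}$ is a derivative in $h_v$ of order at most two. Each $g_\iota$ lies in $\cM$, or in $\cG_s$ for a ring time $s$ of $v$.

\subsection{Key Technical Theorem: Decoupling Bounds}

Summing \eqref{eq:edge1} and \eqref{eq:split} over the neighbors of $v$ produces \emph{averages}
\begin{equation}\label{eq:average}
X=\frac1D\sum_{u\in U}g(u),
\end{equation}
where $U$ is a set of at most $D$ free vertices.

\begin{theorem}\label{thm:key}
Assume (A1) and (A2), and fix integers $m\ge0$ and $q\ge1$. The following hold in every system with at most $m$ pinned vertices and horizon $t\le T$.
\begin{enumerate}
\item Every average with $g\in\cG_t\cup\cM$ satisfies $\norm X_q\lesssim\eps_D$.
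\item For every weight $W$, distinct free vertices $v_1,\dots,v_q$, and $g_1,\dots,g_q\in\cG_t\cup\cM$,
\[
\Big|\E\Big[W\prod_{r=1}^qg_r(v_r)\Big]\Big|\lesssim[W]_c\,\eps_D^{\,q}.
\]
\end{enumerate}
\end{theorem}

Each centered factor gains a power of $\eps_D$, wherever the vertices lie in the graph. The reason is as follows. Trading the edges at $v_r$ replaces $g_r(v_r)$ by an average over the neighbors of $v_r$. Averages from $\cM$ are martingales, so they are small. Averages from $\cG$ are evaluated at a ring time of $v_r$, which is integrated over $[0,t]$. The bound therefore closes by Gr\"onwall's inequality. The time integral plays the role that small $\beta$ plays in \cite{Tal11}.

For the expansion, we apply $\Delta_e$ on every edge of a diagram. The weight $w_j(G)$ is the measure with density
\begin{equation}\label{eq:weights}
\sum_{\substack{k_e\ge1\\ \sum_ek_e=|G|+j}}\int\Big[\prod_{v\in V(G)}\sB_v^1\ \prod_{e\in G}\cD_e^{(k_e)}\prod_{v\in V(G)}\psi_v\Big]_{h=0}\ \prod_{v\in V(G)\setminus A}\nu(d\omega_v)
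\end{equation}
with respect to $\nu^{\otimes A}$, projected from histories to trajectories. In particular $w_0(\emptyset)=\mu^{\otimes A}$. Each edge costs $1/D$, and each new vertex can be chosen in about $D$ ways. Cycles are therefore small, and Theorem~\ref{thm:key} shows that leaves are small as well. Long unbranched paths cost no power of $D$. They are summable because causality orders the times of their pieces.

\begin{thebibliography}{FMWW26}\small
\bibitem[AH26]{AH26} M. Arnese and K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234.
\bibitem[ALMP27]{ALMP27} P. M. Aronow, P. Lopatto, E. Marinari and G. Parisi. The local overlap law for the Edwards--Anderson model in high dimension. arXiv:2612.47098.
\bibitem[BG97]{BG97} G. Ben Arous and A. Guionnet. Symmetric Langevin spin glass dynamics. \emph{Ann. Probab.} 25, 1997.
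\bibitem[Bir99]{Bir99} G. Biroli. Dynamical TAP approach to mean field glassy systems. \emph{J. Phys. A} 32, 1999.
\bibitem[CC06]{CC06} M. Chertkov and V. Chernyak. Loop calculus in statistical physics and information science. \emph{Phys. Rev. E} 73, 2006.
\bibitem[CCM21]{CCM21} M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
\bibitem[CK94]{CK94} L. Cugliandolo and J. Kurchan. On the out-of-equilibrium relaxation of the Sherrington--Kirkpatrick model. \emph{J. Phys. A} 27, 1994.
\bibitem[DGPZ25]{DGPZ25} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a. Sequential dynamics in Ising spin glasses. arXiv:2506.09877.
\bibitem[DGPZ26]{DGPZ26} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573.
\bibitem[DLZ21]{DLZ21} A. Dembo, E. Lubetzky and O. Zeitouni. Universality for Langevin-like spin glass dynamics. \emph{Ann. Appl. Probab.} 31, 2021.
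\bibitem[EA75]{EA75} S. F. Edwards and P. W. Anderson. Theory of spin glasses. \emph{J. Phys. F} 5, 1975.
\bibitem[EAL26]{EAL26} \emph{The Edwards--Anderson model in large dimension.} arXiv:2612.39737.
\bibitem[FMWW26]{FMWW26} Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.
\bibitem[GMY90]{GMY90} A. Georges, M. M\'ezard and J. Yedidia. Low-temperature phase of the Ising spin glass on a hypercubic lattice. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem[Gru96]{Gru96} M. Grunwald. Sanov results for Glauber spin-glass dynamics. \emph{Probab. Theory Related Fields} 106, 1996.
\bibitem[Gui97]{Gui97} A. Guionnet. Averaged and quenched propagation of chaos for spin glass dynamics. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem[Hac24]{Hac24} W. Hachem. Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka--Volterra systems. \emph{Stochastic Process. Appl.} 170, 2024.
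\bibitem[Han25]{Han25} Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
\bibitem[Kab26]{Kab26} Y. Kabashima. Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ. arXiv:2610.24942.
\bibitem[NB09]{NB09} I. Neri and D. Boll\'e. The cavity approach to parallel dynamics of Ising spins on a graph. \emph{J. Stat. Mech.}, 2009.
\bibitem[Som87]{Som87} H.-J. Sommers. Path-integral approach to Ising spin-glass dynamics. \emph{Phys. Rev. Lett.} 58, 1987.
\bibitem[SZ82]{SZ82} H. Sompolinsky and A. Zippelius. Relaxational dynamics of the Edwards--Anderson model and the mean-field theory of spin-glasses. \emph{Phys. Rev. B} 25, 1982.
\bibitem[Sza26]{Sza26} G. Szamel. Glauber dynamics of the Sherrington--Kirkpatrick spin-glass model: a dynamical cavity method. arXiv:2611.04078.
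\bibitem[Tal11]{Tal11} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I.} Springer, 2011.
\end{thebibliography}

\appendix
\section{Remaining Proofs}\label{app:proofs}

We use three standard facts, \eqref{eq:mecke}--\eqref{eq:azuma}, which are stated in Appendix~\ref{app:facts}.

\subsection{Existence and Uniqueness for the DMFT Equations}\label{app:dmft}

Given $(C,R)$, the right-hand sides of \eqref{eq:dmft} define a new pair $(C',R')$. Indeed, the second one is bounded by $L\int_0^t|\varphi|$, so it has a density bounded by $L$. The Mecke formula gives a jointly measurable version of this density.

For two pairs with difference $(\delta C,\delta R)$, put
\[
\varrho(t)=\sup_{s\le u\le t}|\delta C(u,s)|+\sup_{u\le t}\int_0^u|\delta R(u,s)|\,ds.
\]
The pairs with $|R|\le L$ form a complete metric space under $\varrho(T)$. With horizon $t$, both right-hand sides of \eqref{eq:dmft} have the form $\int\E_Zf(Z+R\sigma)\,d\nu$. Here $f=\sigma(t)\sigma(s)\psi$ with $s\le t$, or $f=\sigma(t)\sum_a\varphi(t_a)\partial_a\psi$, and we may assume $|\varphi|\le1$.

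Interpolate linearly between the two pairs. By \eqref{eq:gauss}, $\E_Zf$ changes by at most $c(1+n)^2\sum_a\varrho(t_a)$. By \eqref{eq:mecke}, the images of the two pairs satisfy $\varrho'(t)\le c\int_0^t\varrho(s)\,ds$. The $k$-th iterate of the map thus has Lipschitz constant at most $(cT)^k/k!$, so the map has a unique fixed point. \qed

\subsection{Trading an Edge: Proof of Lemma~\ref{lem:edge}}

Write $\cL=\cL_i+\cL_j$. Both $Y_e$ and $\cL$ are $\sO(1)$. Taylor's formula for the semigroup gives $\sB_e=I+\cL/D+\sO(D^{-2})$.

For fixed $J$, subtract $I+JY_e/\sqrt D+J^2Y_e^2/(2D)$ from the translation by $J\xi/\sqrt D$. The result is $\sO(|J|^3D^{-3/2})$ by Taylor's formula with integral remainder. When $|J|>\sqrt D$, it is also $\sO(J^2/D)$, term by term. Averaging over $J$ gives
\[
\sT_e=I+Y_e^2/(2D)+\sO(\eps_D/D).
\]
The first two claims and \eqref{eq:edge1} follow. On functions independent of $h_j$, all derivatives and translations in $h_j$ can be omitted, which removes $n_j$ from the bounds.

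Under (A3), Taylor's formula gives
\[
\sT_e=\sum_{k=0}^M\frac{\E J^{2k}}{(2k)!}\frac{Y_e^{2k}}{D^k}+\sO(D^{-M-1}),\qquad
I=\sB_e\sum_{k=0}^M\frac{(-\cL/D)^k}{k!}+\sO(D^{-M-1}).
\]
The second identity is the expansion of $b\mapsto\sB_i^b\sB_j^b$ around $b=1/D$, evaluated at $b=0$. Multiplying the two identities and subtracting $\sB_e$ gives \eqref{eq:edge2}. \qed

\subsection{Decoupling Bounds: Proof of Theorem~\ref{thm:key}}\label{app:key}

Fix an even integer $p\ge q$. In this subsection the constants do not depend on $m$.

\paragraph{Martingale averages.} Let $g\in\cM$. Condition on the couplings, the clocks, the Gaussian fields and the initial spins, and reveal the updates chronologically. A score has conditional mean $\sum_{\sigma'}\partial_hP(\sigma'\mid\sigma,h)=0$. So the average \eqref{eq:average} is a sum of martingale increments, of size at most $c(1+n_u)/D$ at each ring of $u$. By \eqref{eq:azuma},
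\begin{equation}\label{eq:mart}
\norm X_p\lesssim D^{-1}\Big\lVert\sum_{u\in U}(1+n_u)^3\Big\rVert_{p/2}^{1/2}\lesssim D^{-1/2}.
\end{equation}

\paragraph{A self-consistent bound.} Let $\Theta_m(s)$ be the supremum of $\norm X_p$ over systems with at most $m$ pinned vertices and averages with $g\in\cG_s$. By causality it can be computed with any horizon $t\ge s$. It is nondecreasing in $m$ and $s$. It is bounded by a constant, since $|g|\lesssim1+n$. Set
\[
\eta_m(t)=\eps_D+\frac mD+\int_0^t\Theta_m(s)\,ds .
\]

\begin{lemma}\label{lem:product}
For $0\le q\le p$ and all $m$, in the setting of Theorem~\ref{thm:key}(2),
\[
\Big|\E\Big[W\prod_{r=1}^qg_r(v_r)\Big]\Big|\lesssim[W]_c\ \eta_{m+q(q+1)}(t)^q .
\]
\end{lemma}

\begin{proof}
We use induction on $q$. The case $q=0$ is trivial. Write $\eta=\eta_{m+q(q+1)}(t)$, and note that $1/D\le\eta^2$. We shall pin at most $2q$ further vertices. In any of the resulting systems, the inductive hypothesis therefore bounds a term with $j<q$ centered factors by $\eta^j$ times a norm of its weight.

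Pinning a vertex $u$ multiplies the weight by $\psi_u$ and by any observables located at $u$. This costs a factor $c(1+n_u)^c$ in the norm, which is $\nu$-integrable by \eqref{eq:mecke}. The same holds for the polynomial factors in Lemma~\ref{lem:edge}. We use both facts without further mention.

\emph{Step 1: moving one factor to the neighbors.} Let $v=v_1$ and $F=\prod_{r\ge2}g_r(v_r)$. Under $\E_\theta$, keep each edge at $v$ independently with probability $\theta$ and trade it otherwise. At $\theta=0$, the vertex $v$ is an independent copy of the effective process, so $\E_0[Wg_1(v)F]=0$. Hence
\begin{equation}\label{eq:russo}
\E[Wg_1(v)F]=\int_0^1\sum_{u\sim v}\Big(\E_\theta[Wg_1(v)F\mid vu\text{ kept}]-\E_\theta[Wg_1(v)F\mid vu\text{ traded}]\Big)d\theta .
\end{equation}
In the term indexed by $u$, pin $v$, and pin $u$ if it is free. The difference becomes an expectation with the edge $e=vu$ removed and with $\Delta_e$ applied to the weight. Removing $e$ leaves a system, because both of its endpoints are pinned. There are three cases.
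\begin{itemize}
\item The vertex $u$ was already pinned. Use $\Delta_e=\sO(1/D)$. If $W$ depends on $h_u$, the dependence on $n_u$ is absorbed in $[W]_c$. Otherwise there is no dependence on $n_u$. Since $q-1$ centered factors remain, these terms total $\lesssim[W]_c(m/D)\eta^{q-1}$.
\item The vertex $u$ carries a factor of $F$. There are fewer than $q$ such terms, and $q-2$ centered factors remain in each. They total $\lesssim[W]_cD^{-1}\eta^{q-2}$.
\item The vertex $u$ is any other neighbor. Use \eqref{eq:edge1}. The remainders total $\lesssim[W]_c\,D\,(\eps_D/D)\,\eta^{q-1}$. In the main term, the operator $\theta\sT_e+(1-\theta)\sB_e$ restores the law $\E_\theta$. Apply \eqref{eq:split}, and then release $u$ by reading \eqref{eq:pin} backwards.
\end{itemize}
We obtain
\begin{equation}\label{eq:move}
\E[Wg_1(v)F]=\int_0^1d\theta\int\nu(d\omega_v)\sum_\iota\frac1D\sum_u\E_\theta^{\omega_v}\big[W\,\partial^{\gamma_\iota}(g_1\psi)(v)\,g_\iota(u)\,F\big]+O([W]_c\eta^q).
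\end{equation}
Here $u$ ranges over the free neighbors of $v$ that carry no factor of $F$. The law $\E_\theta^{\omega_v}$ is a mixture of systems and does not depend on $u$.

\emph{Step 2: moving all the factors.} Each expectation on the right of \eqref{eq:move} again has a weight and $q$ centered factors at distinct free vertices. Apply Step 1 to it at $v_2$, then at $v_3$, and so on. In the first case above, $m$ is now replaced by at most $m+q$, and $(m+q)/D\le\eta$.

Up to an error $O([W]_c\eta^q)$, we arrive at an integral over $(\theta_r,\omega_{v_r})_{r\le q}$ and a sum over $(\iota_r)_{r\le q}$ of
\begin{equation}\label{eq:distinct}
D^{-q}\sum_{\substack{u_r\in U_r\\ \text{distinct}}}\E'\Big[W'\prod_{r=1}^qg_{\iota_r}(u_r)\Big],\qquad W'=W\prod_{r=1}^q\partial^{\gamma_{\iota_r}}(g_r\psi)(v_r).
\end{equation}
Here $U_r$ is the set of free neighbors of $v_r$ in the original system, excluding $v_1,\dots,v_q$. The mixture $\E'$ has at most $m+q$ pinned vertices and does not depend on $u_1,\dots,u_q$.

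\emph{Step 3: removing distinctness.} Consider the tuples $(u_r)$ that have a repetition and in which exactly $j$ vertices appear once. Then $j\le q-2$, and there are $\lesssim D^{j+(q-j)/2}$ such tuples. Pin the repeated vertices and apply the inductive hypothesis. With the prefactor $D^{-q}$, these tuples contribute
\begin{equation}\label{eq:repeat}
\lesssim[W']_c\,D^{-(q-j)/2}\eta^j\le[W']_c\,\eta^q .
\end{equation}
So we may sum over all tuples in \eqref{eq:distinct}. This gives $\E'[W'X_1\cdots X_q]$ for averages $X_1,\dots,X_q$. By H\"older's inequality, its absolute value is at most $\sup|W'|\prod_r\norm{X_r}_p$. By \eqref{eq:mart} and the description of the $g_\iota$ after \eqref{eq:split},
\[
\norm{X_r}_p\lesssim D^{-1/2}+\sum_a\Theta_{m+q}(t_{v_r,a}).
\]
By \eqref{eq:mecke}, the integral of the right side against $(1+n_{v_r})^c\,\nu(d\omega_{v_r})$ is $\lesssim D^{-1/2}+\int_0^t\Theta_{m+q}\le\eta$. The $q$ integrals give $\eta^q$, as required.
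\end{proof}

\paragraph{Conclusion.} Take an average $X$ with $g\in\cG_t$, use the horizon $t$, and expand $\E X^p$ over $p$-tuples of vertices. Lemma~\ref{lem:product} bounds the terms with distinct vertices. The others are bounded as in \eqref{eq:repeat}. With $m'=p(p+2)$, this gives
\[
\Theta_m(t)\le c\Big(\eps_D+\frac{m+m'}D+\int_0^t\Theta_{m+m'}(s)\,ds\Big),
\]
where $c$ is independent of $m$. Iterate this inequality. Since $\Theta$ is uniformly bounded, the remainder after $k$ steps is $\lesssim(cT)^k/k!$, which tends to zero. Therefore
\[
\Theta_m(T)\le c\sum_{k\ge0}\frac{(cT)^k}{k!}\Big(\eps_D+\frac{m+(k+1)m'}D\Big)\lesssim(1+m)\,\eps_D .
\]
Together with \eqref{eq:mart}, this proves part (1). Part (2) then follows from Lemma~\ref{lem:product}. \qed

\subsection{The DMFT Limit: Proof of Theorem~\ref{thm:limit}}

Start from a system with no pinned vertex, and pin $A$. Let $W$ be a weight on $A$, and let $\E_0$ refer to the system in which every edge meeting $A$ is traded. We claim that
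\begin{equation}\label{eq:decouple}
|\E^{\omega_A}W-\E_0^{\omega_A}W|\lesssim\eps_D[W]_c .
\end{equation}
Interpolate on these edges as in \eqref{eq:russo}. The at most $|A|^2$ edges inside $A$ contribute $\lesssim[W]_c/D$. For the other edges, use \eqref{eq:edge1} and \eqref{eq:split}. The remainders total $\lesssim\eps_D[W]_c$. The main terms combine into expressions $\E_\theta^{\omega_A}[(\partial^{\gamma_\iota}W)X]$ with $X$ an average, and Theorem~\ref{thm:key}(1) bounds these. This proves \eqref{eq:decouple}.

For $W=\prod_{v\in A}\psi_v$, the two terms in \eqref{eq:decouple} are densities with respect to $\nu^{\otimes A}$. The first is the density of the histories of $A$, and the second is that of independent effective histories. Integrating over $\omega_A$ gives the total variation bound.

For the energy, use the horizon $t$ and pin both ends of an edge $e=ij$. In $\sqrt D\,\E[J_e\sigma_i(t)\sigma_j(t)]$, the edge acts on $\psi_i\psi_j$ by
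\[
W\mapsto\sqrt D\,\E_J\big[J\,W(\cdot+J\xi/\sqrt D)\big].
\]
Split according to whether $|J|\le\sqrt D$, as in the proof of Lemma~\ref{lem:edge}. This shows that the operator is $Y_e+\sO(\eps_D)=\sT_eY_e+\sO(\eps_D)$. Apply \eqref{eq:decouple} to $W=Y_e(\psi_i\psi_j)$. For two independent effective processes, the second marked by a prime, we get
\[
\sqrt D\,\E[J_e\sigma_i(t)\sigma_j(t)]=2\,\E\Big[\sigma(t)\sigma'(t)\sum_{t_a<t}\sigma'(t_a)\lambda_a\Big]+O(\eps_D)=2\int_0^tR(t,s)C(t,s)\,ds+O(\eps_D).
\]
Averaging over the $D$ neighbors $j$ of $i$ completes the proof. \qed

\subsection{The Diagram Expansion: Proof of Theorem~\ref{thm:diagrams}}

Assume (A3), so that $\eps_D\lesssim D^{-1/2}$. Fix a finite graph $H$ with degrees at most $D$. For a set $K$ of its edges, let $\Phi(K)$ be the law of the histories of $A$ in the system with edge set $K$ and no pinned vertex. For a diagram $G$ disjoint from $K$, define
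\[
\Phi(G\mid K)=\sum_{G'\subset G}(-1)^{|G\setminus G'|}\,\Phi(G'\cup K).
\]
We want to expand $\Phi(\emptyset\mid E(H))$.

\subsubsection{Counting Diagrams}

Put $r(G)=x(G)+\ell(G)/2$. Summing degrees gives
\begin{equation}\label{eq:rank}
2r(G)=\sum_{v\in A}\deg_G(v)+\sum_{v\in V(G)\setminus A}(\deg_G(v)-2)_+ .
\end{equation}
So $r$ is nondecreasing under the addition of edges, and each new edge raises it by at most one. A bound on $r$ bounds all degrees, and it bounds the number of vertices whose degree is not two.

A diagram with $n$ edges and excess $x$ consists of a spanning forest with one root in each tree and $x$ further edges. The forest has $n-x$ edges and at most $4^{n+|A|}$ possible plane shapes. Hence, for bounded $x$,
\begin{equation}\label{eq:count}
\#\{G:\ |G|=n,\ x(G)=x\}\le4^{n+|A|}(n+|A|)^{2x}D^{n-x}\le c^{n+1}D^{n-x}.
\end{equation}

\subsubsection{Bounding One Diagram}

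Pin all of $V(G)$. The density of $\Phi(G\mid K)$ with respect to $\nu^{\otimes A}$ is then
\begin{equation}\label{eq:phi}
\int\E_K\Big[\prod_{e\in G}\Delta_e\prod_{v\in V(G)}\psi_v\Big]\prod_{v\in V(G)\setminus A}\nu(d\omega_v).
\end{equation}
Here $\E_K$ refers to the system with edge set $K$, with $V(G)$ pinned, and with bath weights $1-\deg_{G\cup K}(v)/D$.

Fix $M$ and substitute \eqref{eq:edge2}. Give the edge $e$ the label $k_e\le M$ if the term $\cD_e^{(k_e)}\sB_e$ is chosen, and the label $M+1$ if the remainder is chosen. Writing $|\bk|=\sum_ek_e$, we obtain
\[
\Phi(G\mid K)=\sum_{\bk}D^{-|\bk|}\,\Phi_{\bk}(G\mid K).
\]
Call a leaf \emph{plain} if its edge has label $1$.

\begin{lemma}\label{lem:diagram}
Fix $M$, $r_0$ and $\delta\in(0,1)$. Suppose that $r(G)\le r_0$ and that $K$ meets at most $r_0$ vertices of $V(G)$. If the labelling $\bk$ has $q$ plain leaves and $j=|\bk|-|G|$, then
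\[
\norm{\Phi_{\bk}(G\mid K)}\le c_\delta^{\,1+j}\,\delta^{|G|}\,D^{-q/2}.
\]
If $K=\emptyset$ and $q\ge1$, then $\Phi_{\bk}(G\mid\emptyset)=0$.
\end{lemma}

\begin{proof}
Call a vertex of $G$ \emph{ordinary} if it is not a root, has degree two, is not adjacent to a leaf, and does not meet $K$. Call it \emph{special} otherwise. By \eqref{eq:rank}, the special vertices are bounded in number and in degree.

Set the plain leaves and their edges aside. Under $\E_K$, the field of an ordinary vertex is a Gaussian vector independent of everything else. Apply the operators of the remaining edges, and integrate over the fields and histories of the ordinary vertices. The result is an operator $\mathcal Q$ of bounded order, acting on the fields of the remaining special vertices. Let $N$ be one plus their total number of rings. Each ordinary vertex receives boundedly many derivatives. By \eqref{eq:mecke}, $\mathcal Q$ therefore has mass at most $c^{|G|+1}N^c$. We now improve the factor $c^{|G|}$.

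\emph{Time ordering.} A \emph{run} is a maximal path of remaining edges of label $1$ whose interior vertices are all ordinary. Its two ends may coincide. At most $j$ edges have a label above $1$. So there are at most $c+j$ runs, and they contain all but $c+j$ edges of $G$.

Fix all ring times, and choose one piece \eqref{eq:piece} on each edge of each run. Let $v$ be an interior vertex of a run. Suppose that the later of its two pieces points to $v$, at the ring $a$. This includes the case in which both pieces belong to that ring.

By \eqref{eq:piece}, neither piece depends on the values $\sigma^a,\dots,\sigma^{n_v}$ of $v$. Together they differentiate $\psi_v$ at least once in $h_{v,a}$, and never in $h_{v,b}$ with $b>a$. The bath shift at ring $b$ depends only on $\sigma^0,\dots,\sigma^{b-1}$. Summing successively over $\sigma^{n_v},\dots,\sigma^{a+1}$ therefore replaces the corresponding factors of $\psi_v$ by $1$. The sum over $\sigma^a$ then gives
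\[
\sum_{\sigma^a}\partial_h^kP_{t_a}(\sigma^a\mid\sigma^{a-1},h)=0,\qquad k\ge1.
\]
So this choice of pieces contributes nothing.

In every surviving choice, the later piece at each interior vertex points away from that vertex. In particular, no interior vertex has both pieces pointing to it. A run of length $l$ thus splits, in one of $l+1$ ways, into two possibly empty segments directed away from a common vertex. Times increase along each segment. The longer segment selects increasing ring times at $l'=\lceil l/2\rceil-1$ or more distinct interior vertices.

By \eqref{eq:mecke}, summing over these rings and integrating over their histories gives at most $(cT)^{l'}/l'!$. Different runs have disjoint interiors, so each run improves the mass bound by a factor $c^l/l'!$. For any fixed $c$ we have $c^l/l'!\le c_\delta\delta^l$. Thus $\mathcal Q$ has mass at most $c_\delta^{1+j}\delta^{|G|}N^c$.

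\emph{Leaves.} Let $u$ be a plain leaf with edge $e=vu$. The factor $\sB_e$ raises the bath weight of $u$ to $1-\deg_K(u)/D$, which is the value for a free vertex. By \eqref{eq:split}, $\cD_e$ differentiates the weight in $h_v$ and leaves a factor $g_\iota(u)\psi_u$. Release $u$ using \eqref{eq:pin}.

We now have a system with boundedly many pinned vertices and $q$ centered factors at distinct free vertices. Its weight has norm at most $c_\delta^{1+j}\delta^{|G|}N^c$. Theorem~\ref{thm:key}(2) supplies the factor $D^{-q/2}$. Integrating over the pinned histories proves the bound.

If $K=\emptyset$, a released leaf is an independent copy of the effective process. Its centered factor then makes the expectation zero.
\end{proof}

We draw two consequences, for $G$ and $K$ as in the lemma and $D$ larger than a constant. There are $(M+1)^{|G|}$ labellings, and this factor can be absorbed by decreasing $\delta$.

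First take $M=1$. Each edge of label $2$ costs an extra factor $c_\delta/D\le D^{-1/2}$. So every leaf, plain or not, gains $D^{-1/2}$, and
\begin{equation}\label{eq:stopped}
\norm{\Phi(G\mid K)}\lesssim\delta^{|G|}D^{-|G|-\ell(G)/2}.
\end{equation}

Next take $K=\emptyset$ and any $M$. If $j<M$, no edge has the label $M+1$, so the bath weights at each vertex add up to $1$. The sum of $\Phi_{\bk}(G\mid\emptyset)$ over $|\bk|=|G|+j$ is then exactly \eqref{eq:weights}. For $j<\ell(G)$ some leaf is plain, so $w_j(G)=0$. Moreover,
\begin{equation}\label{eq:complete}
\norm{w_j(G)}\lesssim\delta^{|G|},\qquad
\Big\lVert\Phi(G\mid\emptyset)-\sum_{j<M}D^{-|G|-j}w_j(G)\Big\rVert\lesssim\delta^{|G|}D^{-|G|-M}.
\end{equation}
In \eqref{eq:stopped} and \eqref{eq:complete}, $\delta>0$ is arbitrary and the constants depend on it.

\subsubsection{Exploration}

We expand one vertex at a time. A state consists of a diagram $G$ and a set of \emph{closed} vertices of $V(G)$. Its value is $\Phi(G\mid K)$, where $K$ is the set of edges of $H$ with no closed endpoint. Initially $G=\emptyset$ and no vertex is closed.

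Given a state, let $v$ be the first vertex of $V(G)$, in a fixed order, that is not closed. Let $K_v$ be the set of edges of $K$ at $v$. Let $K^\theta$ be obtained from $K$ by keeping each edge of $K_v$ independently with probability $\theta$. Put $q=2p+4$. Taylor's formula for the polynomial $\theta\mapsto\E\,\Phi(G\mid K^\theta)$ reads
\begin{equation}\label{eq:explore}
\Phi(G\mid K)=\sum_{\substack{S\subset K_v\\|S|<q}}\Phi(G\cup S\mid K\setminus K_v)
+\sum_{\substack{S\subset K_v\\|S|=q}}\int_0^1q(1-\theta)^{q-1}\,\E\,\Phi(G\cup S\mid K^\theta\setminus S)\,d\theta .
\end{equation}
Close $v$. Call a term \emph{stopped} if its diagram has $r\ge p+1$. By \eqref{eq:rank}, all terms of the second sum are stopped. Continue expanding every other term until it is stopped or all its vertices are closed. The procedure ends because $H$ is finite.

A final diagram $G$ determines its branch, since at each step $S$ must equal $G\cap K_v$. So each diagram occurs at most once. Every diagram with $r(G)<p+1$ does occur, because $r$ is monotone and all its degrees are less than $q$. When all its vertices are closed, $K$ does not meet $V(G)$, so its value is $\Phi(G\mid\emptyset)$.

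Now consider a stopped term, with diagram $G$. We have $p+1\le r(G)\le p+1+q$. The edge set $K$ of this term meets $V(G)$ only at vertices that are not closed, and possibly at the last closed vertex.

Each edge of $G$ has a closed endpoint, and each closed non-root vertex was reached by an edge from an earlier closed vertex. It follows that the sum of $\deg_G(u)-1$ over the non-root vertices $u$ that are not closed is at most $x(G)$. So there are at most $x(G)+\ell(G)\le2r(G)$ such vertices, and \eqref{eq:stopped} applies. For small $\delta$, \eqref{eq:count} bounds the total norm of the stopped terms by
\[
\sum_{n\ge0}\ \sum_{\substack{x,\ell\ge0\\ p+1\le x+\ell/2\le p+1+q}}c^{n+1}D^{n-x}\,\delta^nD^{-n-\ell/2}\lesssim D^{-p-1}.
\]
We have shown that
\[
\Big\lVert\Phi(E(H))-\sum_{G\subset H:\ r(G)<p+1}\Phi(G\mid\emptyset)\Big\rVert\lesssim D^{-p-1}.
\]

Apply \eqref{eq:complete} to each term, with $M=p+1-x(G)\ge1$. By \eqref{eq:count}, the errors again total $\lesssim D^{-p-1}$. A nonzero term of \eqref{eq:expansion} has $x(G)+\ell(G)\le x(G)+j\le p$. It therefore has $r(G)<p+1$ and has been included. This proves \eqref{eq:expansion} for $H$.

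Absolute convergence and the bound $D^{-k}$ follow from \eqref{eq:count} and \eqref{eq:complete}, uniformly in $H$. We may thus let $H$ increase to $\GG$ as in Section~\ref{sec:systems}. Bounded values of $D$ are covered by enlarging the constants.

Finally, the only diagram with $x=\ell=0$ is the empty one. So the case $p=0$ is \eqref{eq:rate}. \qed

\subsection{The Lattice: Proof of Theorem~\ref{thm:lattice}}

\paragraph{Part (1).} We may assume that $d_0\ge1$ and that $d$ is large. Fix $x$ and $j$ with $x+j\le p$. Group the diagrams of excess $x$ by their number $n$ of edges and by the number $k\le n$ of coordinate directions beyond the first $d_0$ that they use.

Let $S_{n,k}$ be the sum of $w_j(G)$ over those that use exactly the directions $d_0+1,\dots,d_0+k$ beyond the first $d_0$. These diagrams lie in $\Z^{d_0+k}$, so $S_{n,k}$ does not depend on $d$. By symmetry, the whole group contributes to \eqref{eq:expansion} the term
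\begin{equation}\label{eq:group}
(2d)^{-n-j}\binom{d-d_0}kS_{n,k}=2^{-n-j}\,d^{-(n-k)-j}\prod_{i=0}^{k-1}\Big(1-\frac{d_0+i}d\Big)\frac{S_{n,k}}{k!}.
\end{equation}
Apply \eqref{eq:count} in $\Z^{d_0+k}$, and use \eqref{eq:complete} with small $\delta$. Since $(d_0+k)^k/k!\le e^{d_0+k}$, we get
\begin{equation}\label{eq:coefficient}
\norm{S_{n,k}}/k!\lesssim2^{-n}(d_0+n)^{n-k}.
\end{equation}

By \eqref{eq:count} and \eqref{eq:complete} in $\Z^d$, the diagrams with $n>\sqrt d$ contribute $O(2^{-\sqrt d})$. Suppose then that $n\le\sqrt d$. If $n-k>p$, the norm of \eqref{eq:group} is $\lesssim2^{-n}((d_0+n)/d)^{p+1}$, and these terms sum to $O(d^{-p-1})$.

If $n-k\le p$, expand the product in \eqref{eq:group} to degree $p$ in $1/d$. The coefficient of $d^{-l}$ is at most $(n(d_0+n))^l$ in absolute value. By the Bonferroni inequalities, the remainder is at most $(n(d_0+n)/d)^{p+1}$. By \eqref{eq:coefficient}, all resulting coefficients and remainder constants are bounded by $2^{-n}$ times a polynomial in $n$. The remainders therefore sum to $O(d^{-p-1})$. The coefficient sums can be extended to all $n$ with an error of the same order.

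This gives an expansion to order $p$ with coefficients independent of $d$. The constant term is $\mu^{\otimes A}$ by \eqref{eq:rate}. Asymptotic expansions are unique, so the coefficients do not depend on $p$.

\paragraph{Part (2).} Take $A=\{o\}$ and $p=1$. The nonempty diagrams that contribute are of two kinds. Those with $(x,\ell)=(0,1)$ are paths starting at $o$. Those with $(x,\ell)=(1,0)$ are cycles joined to $o$ by a possibly empty path.

In any $D$-regular graph, the number of $n$-edge paths from $o$ lies between $\prod_{i<n}(D-i)_+$ and $D^n$. It therefore equals $D^n(1+O(n^2/D))$. Writing $\mathsf P_n$ for the $n$-edge path, we obtain
\begin{equation}\label{eq:first}
\Law(\sigma_o)=\mu+\frac1D\sum_{n\ge1}w_1(\mathsf P_n)+\sum_{\substack{G\subset\GG\\x(G)=1,\ \ell(G)=0}}D^{-|G|}w_0(G)+O(D^{-2}).
\end{equation}
On the tree, the last sum is empty.

On $\Z^d$, a diagram in the last sum with $n$ edges is traced by a walk from $o$ whose last step closes the cycle. Choose its first $n-2$ steps and its final vertex. Two distinct sites have at most two common neighbors, so there are at most $2nD^{n-2}$ such diagrams. By \eqref{eq:complete}, the last sum in \eqref{eq:first} is $O(D^{-2})$, which proves the claim.

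\paragraph{Part (3).} Let $A=\{i,j\}$ with $e=ij$ an edge, and take a small horizon $t\le T$. Let $F$ be the indicator that a trajectory flips before time $t$, minus the $\mu$-probability of this event. That probability is $O(t)$. Test \eqref{eq:expansion}, with $p=1$, against $F\otimes F$.

Suppose that $i$ and $j$ lie in different components of $G$. If one of them is isolated, then \eqref{eq:weights} has the factor $\mu(F)=0$. Otherwise $x(G)+\ell(G)\ge2$, and $G$ does not contribute at this order. The only remaining diagrams are paths from $i$ to $j$. For $n\ge2$, at most $2D^{n-2}$ of them have $n$ edges. Hence
\[
\E\,F(\sigma_i)F(\sigma_j)=D^{-1}w_0(\{e\})(F\otimes F)+O(D^{-2}).
\]

We evaluate the coefficient from $\cD_e=\frac12Y_e^2-\cL_i-\cL_j$. The terms $\cL_i$, $\cL_j$ and the diagonal terms of $Y_e^2$ each involve only one site, so they vanish because $\mu(F)=0$. The terms with two distinct rings at one site are $O(t^3)$, since two rings have probability $O(t^2)$ and $\mu(|F|)=O(t)$ at the other site. For two independent effective processes, the remaining term is
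\[
\E\Big[F(\sigma)F(\sigma')\sum_a\sigma'(t_a)\lambda_a\sum_b\sigma(t'_b)\lambda'_b\Big].
\]

Up to $O(t^3)$, only histories in which each clock rings once and both spins flip contribute. For the rule \eqref{eq:heatbath}, $\partial_hP(\sigma^1\mid\sigma^0,h)=\frac\beta2\sigma^1\cosh^{-2}(\beta h)$. The field at the ring is a standard Gaussian $Z$ plus $O(t)$.

The spin that flips first sees the old value of the other, and the second sees the new value. The product of the four signs is therefore $-1$, and
\[
w_0(\{e\})(F\otimes F)=-\Big(\frac\beta2\,\E\cosh^{-2}(\beta Z)\Big)^2t^2+O(t^3).
\]
This is nonzero for small $t$. It equals $2\mu_1(F\otimes F)$, so $\mu_1\ne0$. \qed

\section{Standard Facts}\label{app:facts}

\paragraph{Poisson clocks.} Let $n$ be Poisson with mean $t\le T$, and let $\varphi\ge0$ be measurable. Summing over spin values gives a factor $2^n$. By the Mecke formula,
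\begin{equation}\label{eq:mecke}
\int(1+n)^c\,d\nu=\E[2^n(1+n)^c]\lesssim1,\qquad
\int(1+n)^c\sum_a\varphi(t_a)\,d\nu=\E[2^{n+1}(2+n)^c]\int_0^t\varphi\lesssim\int_0^t\varphi .
\end{equation}

\paragraph{Gaussian interpolation.} Let $Z_\theta$ be a Gaussian vector whose mean $m_\theta$ and possibly singular covariance $\Sigma_\theta$ are affine in $\theta\in[0,1]$. If $f$ has bounded continuous derivatives up to order two, then for $0<\theta<1$,
\begin{equation}\label{eq:gauss}
\frac d{d\theta}\E f(Z_\theta)=\sum_a\dot m_a\,\E\,\partial_af(Z_\theta)+\frac12\sum_{a,b}\dot\Sigma_{ab}\,\E\,\partial_a\partial_bf(Z_\theta).
\end{equation}

\paragraph{Martingales.} Let $X$ be a sum of martingale increments bounded by deterministic constants $\alpha_1,\alpha_2,\dots$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\norm X_p\le c_p\Big(\sum_k\alpha_k^2\Big)^{1/2}.
\end{equation}

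\end{document}
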